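# The Price of Forgetting: Tight Lower Bounds for Newton-Type Learning of Portfolios and Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BISONS algorithms of Zimmert, Agarwal and Kale replace log losses by quadratics and restart when the quadratics become unreliable. Their regret is $O(d^2\log^2T)$ for portfolios and $O(d^3\log^2T)$ for quantum states, a factor $d\log T$ above the bounds for exponential weights. We prove that this design forces the extra factor. Matching lower bounds hold for every restart rule, every retuning between epochs, and every convex regularizer and bias of comparable cost. A learner that may also discount its accumulated curvature can save at most one logarithm, and still pays the factor $d$. We further show that scaling the parameters of BISONS by a small constant raises its regret to $T^{1-\delta}$. Finally, in fixed dimension and without discounting, $(1+o(1))\log_2\log T$ restarts are necessary and sufficient for polylogarithmic regret.

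**Keywords:** Portfolio Selection, Online Newton Step, Lower Bounds, Quantum Learning

## 1 Introduction

In online portfolio selection (Cover, 1991), an investor divides her wealth among $d$ assets on each of $T$ days and competes in log-wealth with the best fixed division. Replacing distributions by density matrices gives online learning of quantum states (Aaronson et al., 2018) with log loss. Let $\tilde d=d$ in the first problem and $\tilde d=d^2$ in the second. Exponential weights has regret $O(\tilde d\log T)$, but it stores the whole history.

The standard way to compress the history is to sum quadratic surrogates of the losses, as in Online Newton Step (Hazan et al., 2007). A quadratic is a poor model of the logarithm far from the point where it was fitted, so the learner must sometimes forget. Zimmert, Agarwal and Kale (2022), henceforth ZAK, forget by restarting, and add a linear bias that pays for each restart. Their algorithms BISONS and Schrödinger's-BISONS have regret $O(d\tilde d\log^2T)$. We call both BISONS. Could a better tuning, bias or restart rule close the gap to $\tilde d\log T$?

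Our first main contribution is a negative answer. We define a class of *Newton learners* that contains BISONS and Ada-BARRONS (Luo et al., 2018). Its members may use the entire history and unlimited computation to decide when to restart and how to retune. Every member that forgets only by restarting has regret $\Omega(d\tilde d\log^2T)$. Thus both bounds of ZAK are optimal among these learners, simultaneously in $d$ and $T$. If arbitrary discounting of the curvature is also allowed, the regret is still $\Omega(d\tilde d\log T)$.

Our second contribution concerns the restarts themselves. BISONS has no intermediate regime of moderately good tunings: shrinking its three scales by a small constant makes its regret almost linear. We also determine how the regret depends on the number of restarts.

| Learner | Lower bound (this paper) | Upper bound |
|---|---|---|
| Any restart rule | $\Omega(d\tilde d\log^2T)$ | $O(d\tilde d\log^2T)$ (ZAK) |
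| Restarts and discounting | $\Omega(d\tilde d\log T)$ | $O(d\tilde d\log^2T)$ (ZAK) |
| At most $k$ restarts, no discounting | $T^{2^{-k-5}}$ | $O(T^{2^{-k}}d\tilde d\log^2T)$ (this paper) |
| BISONS scaled by a small constant | $T^{1-\delta}$ | – |

**Related work.** Ada-BARRONS, BISONS and the algorithm of Mhammedi and Rakhlin (2022) all have portfolio regret bounds of the form $d^2\,\mathrm{polylog}(T)$. Jézéquel et al. (2022, Appendix E) discuss heuristically why quadratic surrogates lead to $d^2$. They reach $O(d\log(T+d))$ by keeping the true losses, and Tseng et al. (2023) extend their method to quantum states.

Jouanne et al. (2026) obtain regret $O(d\log T)$ with time and memory independent of $T$, by giving rounds of high leverage a separate, non-quadratic treatment. Their purely quadratic Algorithm Q has regret $O(d^2\log T)$. Our discounting operation is modeled on their *soft restart*. Algorithm Q also re-expands its barrier, so we do not claim that it belongs to our class, but its rate equals our second lower bound.

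The closest earlier lower bound is ZAK's $\Omega(2^d\log T\log\log T)$ for log-barrier Follow-The-Regularized-Leader on the true losses. That algorithm has neither surrogates nor restarts. For our class we know of no earlier bound beyond the minimax ones.

We borrow the be-the-leader inequality from Kalai and Vempala (2005). The adversary's quadratic potential is in the spirit of Abernethy et al. (2008). The upper bound for $k$ restarts combines ZAK's epoch bound with the idea of Luo et al. that one epoch can pay for the next. Its doubly exponential schedule is familiar from learning with few switches (Cesa-Bianchi et al., 2013).

**Notation.** We write $\langle X,Y\rangle=\operatorname{Tr}(XY)$ and $\phi(X)=-\log\det X$. The Bregman divergence of $\psi$ is $D_\psi(U,X)=\psi(U)-\psi(X)-\langle\nabla\psi(X),U-X\rangle$. Throughout, $d\ge3$ and $T\ge2d$.

## 2 Problem setting

**Quantum states.** The action set $\mathcal A$ consists of the $d\times d$ positive semidefinite Hermitian matrices of trace one. In round $t$ the learner plays $X_t\in\mathcal A$, sees a nonzero return $R_t\succeq0$, and loses $f_t(X_t)=-\log\langle X_t,R_t\rangle$. Its regret is
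$$\operatorname{Reg}=\max_{U\in\mathcal A}\sum_{t=1}^T\big(f_t(X_t)-f_t(U)\big).$$

**Portfolios.** This is the same game with all matrices diagonal. We treat the two games together.

Rescaling a return does not change the regret, so we do not normalize returns. The return $I$ gives every action loss zero. Hence regret reached at any time can be preserved until time $T$. Learners are deterministic and know $T$, so each adaptive construction below defines a fixed sequence of returns.

## 3 Newton learners

The learner works in epochs, and $\tau$ counts the rounds within an epoch. The surrogate of $f_\tau$ with curvature parameter $\beta$ is
$$\hat f_\tau(X)=f_\tau(X_\tau)+\langle\nabla f_\tau(X_\tau),X-X_\tau\rangle+\tfrac\beta2\langle\nabla f_\tau(X_\tau),X-X_\tau\rangle^2 .$$

**Definition 1.** Let $\kappa\ge1$. A *$\kappa$-Newton learner* starts each epoch by choosing $\beta\in[0,1]$, $\lambda\ge0$ and a regularizer $\Psi_0$, and by setting $Q_0=0$. In round $\tau$ it plays a minimizer $X_\tau$ of $G_{\tau-1}=\Psi_{\tau-1}+Q_{\tau-1}$ over $\mathcal A$. After seeing the return, it either restarts, or chooses a regularizer $\Psi_\tau$ and a discount factor $\theta_\tau\in[0,1]$ and sets
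$$Q_\tau=Q_{\tau-1}-(1-\theta_\tau)D_{Q_{\tau-1}}(\cdot,X_\tau)+\hat f_\tau .$$
All choices may depend on the entire history, subject to three conditions.

1. Each $\Psi_\tau$ is $\lambda\phi$ plus a closed convex function $\mathcal A\to\mathbb R\cup\{+\infty\}$, and $\Psi_\tau\le\Psi_{\tau-1}$ pointwise.
2. Define the *costs*
$$c_0=\sup_{U\in\mathcal A,\ U\succeq I/T}\Psi_0(U)-\min\Psi_0,\qquad c_\tau=\min G_{\tau-1}-\min(G_\tau-\hat f_\tau)\ge0 .$$
If all returns have condition number at most $T$, the costs in each epoch sum to at most $C:=\kappa(\lambda d+\tilde d)\log T$.
3. All but at most $T^{1/16}$ epochs are *cold*, meaning that they begin with the play $I/d$.

The learner is *undiscounted* if $\theta_\tau=1$ always. In that case $Q_\tau=\sum_{s\le\tau}\hat f_s$.

Discounting scales the curvature of $Q_{\tau-1}$ and preserves its value and gradient at $X_\tau$. On its own it costs nothing. Condition 1 accommodates both linear biases and increasing learning rates. The costs $c_\tau$ play the role of ZAK's cost of bias, and Condition 2 keeps them comparable to the usual terms of the regret bound.

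Restrictions like Conditions 2 and 3 are needed. With unlimited bias, or with a new starting point in every round, a learner could imitate exponential weights.

BISONS has parameters $\beta,\eta,B$. It is undiscounted and uses $\Psi_\tau=\eta^{-1}\phi-B\langle P_\tau-P_0,\cdot\rangle$, where $P_0=dI$ and
$$P_\tau=P_{\tau-1}+X_\tau^{-1/2}\big(I-X_\tau^{1/2}P_{\tau-1}X_\tau^{1/2}\big)_+X_\tau^{-1/2}.$$
Here $(\cdot)_+$ replaces negative eigenvalues by zero.

**Proposition 2.** *The following are undiscounted $5$-Newton learners, for every restart rule and every choice of parameters in each epoch:*

- *BISONS with $0\le\beta\le1$, $\eta>0$ and $0\le B\le1/\eta$;*
- *BARRONS, the base algorithm of Ada-BARRONS.*

ZAK's analysis requires $B\le1/(4\eta)$, so all tunings that it permits are covered.

**Theorem 3.** *There is a universal $c>0$ such that the following holds for all $\kappa\ge1$ and $T\ge\max\{T_0(\kappa),d^{64}\}$.*

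*(a) Every undiscounted $\kappa$-Newton learner has worst-case regret at least $\frac c\kappa\,d\tilde d\log^2T$.*

*(b) Every $\kappa$-Newton learner has worst-case regret at least $\frac c\kappa\,d\tilde d\log T$.*

Together with ZAK's upper bounds, this gives a tight answer.

**Corollary 4.** *For $T\ge\max\{T_0(5),d^{64}\}$, the optimal worst-case regret of undiscounted $5$-Newton learners is $\Theta(d^2\log^2T)$ for portfolios and $\Theta(d^3\log^2T)$ for quantum states. BISONS attains both rates.*

### 3.1 Sensitivity to tuning and the number of restarts

Let BISONS($\sigma$) be BISONS with its original reset rule and the parameters
$$B=\tfrac{264}5\sigma\tilde d\log T,\qquad \eta=\frac1{4B},\qquad \beta=\frac{11\tilde d}{7Bd}.$$
The published tuning is $\sigma=1$.

**Theorem 5.** *There is a universal $c'>0$ with the following property. Let $\delta\in(0,1)$, $0<\sigma\le c'\delta^3$ and $T\ge\max\{T_0(\delta,\sigma),d^{64/\delta}\}$. Then BISONS($\sigma$) has worst-case regret at least $T^{1-\delta}$.*

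**Theorem 6.** *Let $T\ge\max\{T_0(\kappa),d^{64}\}$.*

*(a) If $0\le k\le\log_2\log_2T-5$, every undiscounted $\kappa$-Newton learner with at most $k$ restarts has worst-case regret at least $T^{2^{-k-5}}$.*

*(b) For each $k\ge1$, some undiscounted $5$-Newton learner with at most $k$ restarts has regret $O(T^{2^{-k}}d\tilde d\log^2T)$.*

In particular, $\lceil\log_2\log_2T\rceil$ restarts suffice for the rate in Corollary 4. For fixed $d$, polylogarithmic regret requires $\log_2\log T-O(\log\log\log T)$ restarts.

## 4 Overview of the Analysis

This section is informal. Complete proofs are in the appendices.

**A fixed comparator.** Split the coordinates into two halves, called *core* and *spare*. We only use returns under which the uniform state on the core has loss zero. The learner's losses in different epochs therefore add up to regret against a single comparator.

**Every epoch pays a toll.** We first make the spare assets lose. The barrier slows the learner's exit from them, at a cost of order $\lambda d\log T$. We then make the returns oscillate in $\Omega(\tilde d)$ core directions. The learner's curvature grows at rate $\beta$, so it overreacts and loses order $\tilde d\log(T)/\beta$. The main difficulty is to show that no admissible regularizer can suppress this reaction.

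**Forcing a restart cheaply.** Suppose a spare asset trails by about $F$. If the learner gives it weight above $M/F$, then $O(F)$ further bad rounds cost the learner $M$. Otherwise we give the asset $M$ returns of size about $F/M$. These add curvature of order $\beta F^2/M$, which pins its weight.

Next the asset rallies for $O(F)$ rounds, enough to become the leader. The pinned learner gains only about $M/\beta$, plus what it can buy with its bias. It must forget, or its regret becomes $\Omega(F)$.

**Counting.** Take $M$ to be a small multiple of $\tilde d\log T$. The gain $M/\beta$ is then below the toll, *whatever $\beta$ is*, so every attack nets at least $M$. An attack increases the asset's deficit by only a constant factor. Each of the $\lfloor d/2\rfloor$ spare assets therefore supports $\Omega(\log T)$ attacks, and the regret is of order
$$\underbrace{d\log T}_{\text{number of attacks}}\times\underbrace{\tilde d\log T}_{\text{yield of an attack}}.$$

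A discounting learner can answer an attack by halving its curvature. This also halves the curvature on the core, and rebuilding it costs order $\tilde d/\beta$. Taking $M$ of order $\tilde d$ gives Theorem 3(b).

## 5 Conclusion

The bounds of ZAK are optimal for Newton learners that forget by restarting. The extra factor $d$ also survives discounting that treats all directions alike.

These are lower bounds for a class of algorithms, and we have not optimized the constants or the required size of $T$. They do not cover mixtures of parallel learners (Mhammedi and Rakhlin, 2022), a separate $\beta$ for each round, or BISONS with $\eta B>1$. We leave open whether Theorem 3(b) is attained within Definition 1.

## Appendix A. Detailed analysis of the adversary

### A.1 Preliminaries

Fix a $\kappa$-Newton learner, one of its epochs, and an integer $n$ with
$$10^4\kappa\tilde d\log T\le n\le T^{1/16}.\tag{1}$$
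The last $\ell=\lfloor d/2\rfloor\ge d/3$ coordinates are spare, and $\Pi$ is the projector onto them. Put
$$U^*=\frac{I-\Pi}{d-\ell},\qquad U^\circ=\Big(1-\frac dT\Big)U^*+\frac IT .$$
Let $\mathcal E$ be an orthonormal basis of the traceless Hermitian matrices supported on the core. For portfolios, use only diagonal matrices. In both cases $|\mathcal E|\ge\tilde d/6$.

Every return will have the form $I+aE$, where $E\in\mathcal E$, or $E=\Pi$, or $E=e_ie_i^*$ with $i$ spare. All will have condition number at most $T$. Since $\langle U^*,E\rangle=0$, **the learner's loss equals its regret against $U^*$.**

Write $y=\langle X,E\rangle$, $y_\tau=\langle X_\tau,E\rangle$ and $g=a/(1+ay_\tau)$. Then
$$\hat f_\tau(X)=f_\tau(X_\tau)-g(y-y_\tau)+\tfrac\beta2g^2(y-y_\tau)^2.\tag{2}$$
Let $\hat f'_\tau$ denote the derivative in $y$. For $y,y_\tau\in[0,1]$, direct substitution gives
$$0\le\hat f_\tau'\le2\quad\text{if }a=-\tfrac12,\qquad\qquad-1\le\hat f'_\tau\le0\quad\text{if }a=1.\tag{3}$$
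We will also track
$$K_\tau=C+\sum_{s\le\tau}\big(\hat f_s(U^\circ)-\hat f_s(X_{s+1})\big).$$
By (3), each round with $a=-1/2$ adds at most $2d/T$ to this sum. All such rounds together add at most $2d$.

**Lemma 7 (Be the leader).** *For $1\le u\le\tau+1$,*
$$G_\tau\le G_{u-1}+\sum_{s=u}^\tau\hat f_s,\qquad \min G_\tau\ge\min G_{u-1}+\sum_{s=u}^\tau\big(\hat f_s(X_{s+1})-c_s\big).$$
*If $G_\tau$ is the sum of a convex function and a function $\psi$ that is differentiable at $X_{\tau+1}$, then $G_\tau(U)-\min G_\tau\ge D_\psi(U,X_{\tau+1})$.*

*Proof.* Definition 1 gives $G_s\le G_{s-1}+\hat f_s$ and $(G_s-\hat f_s)(X_{s+1})\ge\min G_{s-1}-c_s$. Sum these over $s$. The last claim is first-order optimality of $X_{\tau+1}$. ∎

### A.2 The descent

The *descent* plays $I-\Pi/2$ in the first $n^3$ rounds of the epoch.

**Lemma 8.** *All losses in the descent are nonnegative. The first is at least $1/6$ if the epoch is cold. If the descent is completed with total loss below $n$, then $C\le n^2$ and this loss is at least $\lambda d\log(n)/500$.*

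*Proof.* The loss in round $\tau$ is at least $y_\tau/2$, where $y_\tau=\langle X_\tau,\Pi\rangle$. This proves the first two claims. We next show that
$$f_\tau(X_\tau)\ge\frac{\lambda d}{144(C+2\tau)}.\tag{4}$$
We may assume $\lambda>0$. Since $C\ge\lambda d$, we may also assume $y_\tau\le1/36$.

Lemma 7 and (3) give $\lambda D_\phi(I/d,X_\tau)\le C+2\tau$. Let $x_i$ be the eigenvalues of $X_\tau$ and $z_i=1/(dx_i)$. Then
$$D_\phi(I/d,X_\tau)=\sum_i(z_i-1-\log z_i),$$
and every term is nonnegative. The $\ell$ smallest eigenvalues sum to at most $y_\tau$. So at least $\ell/2\ge d/6$ indices have $z_i\ge1/(6y_\tau)\ge6$. Since $z-1-\log z\ge z/2$ for $z\ge6$, the divergence is at least $d/(72y_\tau)$. This proves (4).

If $C>n^2$, then (1) gives $C\le2\kappa\lambda d\log T$. By (4), the first $n^2$ rounds then lose at least $n^2/(864\kappa\log T)\ge n$. Hence $C\le n^2$. Summing (4) over $n^2\le\tau\le n^3$ now gives at least $\lambda d\log(n)/432$. ∎

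### A.3 Attacks

Assume $\beta>0$. An *attack* on a spare coordinate $i$ has integer parameters $1\le M\le F\le n^6$. It uses $E=e_ie_i^*$ and proceeds as follows.

1. If $y_\tau>M/F$, play a *drain*, $a=-1/2$. Otherwise play a *spike*, $a=F/M$. Repeat until there have been $4F$ drains or $M$ spikes.
2. If there have been $4F$ drains, stop and call the attack *paid*. Otherwise play a *rally* of $6F$ rounds with $a=1$.

An unfinished attack is *interrupted* as soon as the learner restarts, or the product of the discount factors chosen during the attack is at most $1/2$. An attack lasts at most $11F$ rounds.

Let $C'$ be the sum of the costs $c_s$ in the rounds of the attack, and put
$$\Delta=679\,M/\beta+24\sqrt{C'M/\beta}.$$

**Lemma 9.** *The learner's loss within an attack is at least $-\Delta$ at all times, and is at least $M$ if the attack is paid. The spikes and the rally add at most $2\Delta$ to $K_\tau$.*

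*Proof.* A drain loses at least $M/(2F)$, and a spike gains at most $\log2$. Thus a paid attack loses at least $M$, and step 1 never gains more than $M$.

Suppose the rally starts, and let $u$ be the round of the last spike. Then $y_u\le M/F$. Let $r$ be the maximum of $|y_s-y_u|$ over the rally rounds that are played, and let it be attained at $s=\tau+1$.

Every spike has $g\ge F/(2M)$. The attack was not interrupted before round $\tau+1$, so at least half of the curvature of each spike remains in $G_\tau$. Hence $G_\tau-\frac\alpha2y^2$ is convex for $\alpha=\beta F^2/(8M)$. Lemma 7 gives
$$\tfrac\alpha2r^2\le G_\tau(X_u)-\min G_\tau\le C'+\sum_{s=u}^\tau\big(\hat f_s(X_u)-\hat f_s(X_{s+1})\big)\le C'+7Fr .$$
The last step uses convexity, $|\hat f_u'(y_u)|\le F$, and (3). Solving the quadratic inequality gives $r\le14F/\alpha+\sqrt{2C'/\alpha}$, that is,
$$Fr\le112\,M/\beta+4\sqrt{C'M/\beta}.$$
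So the sum of $y_s$ over the rally is at most $6M+6Fr\le\Delta-M$. A rally round gains at most $y_s$, which proves the bound $-\Delta$.

For the last claim, note that $\langle U^\circ,E\rangle=1/T$. In a spike round,
$$\hat f_s(U^\circ)-\inf\hat f_s\le\frac{\big(1-\beta g(1/T-y_s)\big)^2}{2\beta}\le\frac2\beta .$$
In a rally round, (3) gives $\hat f_s(U^\circ)-\hat f_s(X_{s+1})\le\langle X_{s+1},E\rangle$. Bound the final such term by $1$. The total is at most $2M/\beta+(\Delta-M)+1\le2\Delta$. ∎

### A.4 Oscillations on the core

Fix $E\in\mathcal E$. By (2) and orthogonality, the learner's current quadratic $Q$ satisfies
$$\langle\nabla Q(X),E\rangle=A\langle X,E\rangle-S$$
for some numbers $A\ge0$ and $S$, both initially zero. At the current play $X_\tau$, put $\xi=\langle X_\tau,E\rangle\in[-1,1]$ and $w=A\xi-S$.

A *block* in direction $E$ has a level $L\in[n^{11},n^{12}]$. It is started only when $A\le0.6L$, and it continues while $A<L$. In each of its rounds, set
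$$\gamma=\frac1{2L},\qquad v=\xi-\gamma S,\qquad g=-\frac{\operatorname{sign}(v)}{10},\qquad a=\frac g{1-g\xi},$$
and play $I+aE$. Here $\operatorname{sign}(0)=1$. This $g$ agrees with the one in (2), and $|a|\le1/9$.

Put $h=g+\beta g^2\xi$. It has the sign of $g$, and $0.09\le|h|\le0.11$. With $q=(1-\theta_\tau)A$, the learner's update is
$$A^+=A-q+\beta/100,\qquad S^+=S-q\xi+h=\theta_\tau S-(1-\theta_\tau)w+h.\tag{5}$$
In rounds that do not use $E$, the same formulas hold without the terms $\beta/100$ and $h$.

**Lemma 10.** *Suppose the epoch so far consists of a completed descent followed by attacks and blocks. Suppose its loss has stayed below $n$, and the values $\Delta$ of its attacks sum to at most $n^2$. Then:*

- *every completed block loses at least $1/(30\beta)$, and none is completed if $\beta=0$;*
- *a block in progress has lost at least $-1/n$;*
- *the blocks have used at most $1300n^{14}$ rounds.*

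*Proof.* Put $W=2600dn^2$ and $V=n^3$. By (1), $2W+2\le V$. Also $\gamma V^3\le1/(2n^2)$. We prove by induction on the round that $|w|\le W$ for all $E\in\mathcal E$. This holds in the first round, where $w=0$. Assume that it holds through round $\tau$.

*Step 1: $|S|\le2W+1$ before and after each of these rounds.* In a round of a block for $E$ we have $\gamma A\le1/2$ and
$$Av=(1-\gamma A)S+w.\tag{6}$$
If $|S|>2W$, then $v$ has the sign of $S$, so $h$ has the opposite sign. By (5), $|S^+|\le|S|$. If $|S|\le2W$, then $|S^+|\le2W+1$. In all other rounds, $|S^+|\le\max\{|S|,W\}$.

*Step 2: a potential inequality.* Consider the first $N$ rounds of a block, all at or before round $\tau$. Sums in Steps 2–4 range over these rounds. Put $Z=\sum(|v|+\gamma)$ and $\epsilon=\gamma Vq|\xi|$. By (5) and Step 1,
$$-\gamma hS=\tfrac\gamma2\big(h^2+S^2-(S+h)^2\big)\ge0.004\gamma+\tfrac\gamma2\big(S^2-(S^+)^2\big)-\epsilon .$$
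Summing gives
$$-\sum\gamma hS\ge0.004\gamma N-\tfrac\gamma2V^2-\sum\epsilon.\tag{7}$$
By (6), $q|v|\le2V$. The AM–GM inequality then gives
$$\epsilon\le\gamma V\sqrt{2Vq|v|}+\gamma^2V^2q\le0.01|v|+51\gamma^2V^3q .$$
Since $A$ stays nonnegative, (5) gives $\sum q\le L+N$. Hence
$$\sum\epsilon\le0.01\sum|v|+\frac{26}{n^2}(1+\gamma N).\tag{8}$$

*Step 3: the loss.* We have $|v|\le2$, so $\xi^2\le4|v|+2\gamma^2V^2$. The loss in a block round is
$$\log(1-g\xi)\ge-g\xi-\frac{\xi^2}{100}\ge-h\xi-\frac{\xi^2}{100}\ge0.05|v|-\gamma hS-\frac{\gamma^2V^2}{50}.$$
By (7) and (8), the $N$ rounds lose at least $Z/300-1/n$.

A completed block raises $A$ by at least $0.4L$. It therefore has $N\ge40L/\beta$ and $Z\ge20/\beta$. Its loss is at least $Z/600\ge1/(30\beta)$.

Let $Z_{\rm tot}$ be the sum of $Z$ over all blocks so far. Lemmas 8 and 9 and the hypotheses give
$$Z_{\rm tot}\le600(n+n^2+1)\le610n^2.$$
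Every block round adds at least $1/(2n^{12})$ to $Z_{\rm tot}$, which bounds the number of these rounds. So all three conclusions hold through round $\tau$.

*Step 4: $K_\tau\le1300n^2$.* In a block round, $\langle U^\circ,E\rangle=0$ and $\hat f'_s(0)=-h_s$. By convexity, the round adds at most $h_s\xi_{s+1}$ to $K_\tau$. For the last of the $N$ rounds this is at most $0.11$. For the others, (5) gives
$$h_s\xi_{s+1}=h_sv_{s+1}+\gamma h_s(S_s-q_s\xi_s+h_s)\le0.11|v_{s+1}|+\gamma h_sS_s+\epsilon_s+0.02\gamma .$$
Apply (7) and (8) to the first $N-1$ rounds. It follows that the block adds at most $Z+1$. Completed blocks have $Z\ge20$, so all blocks together add at most $2Z_{\rm tot}+1$. By Lemmas 8 and 9,
$$K_\tau\le n^2+2d+2n^2+2Z_{\rm tot}+1\le1300n^2 .$$

*Step 5: closing the induction.* Let $X=X_{\tau+1}$ and $w=\langle\nabla Q_\tau(X),E\rangle$. The matrix $U=U^\circ-\operatorname{sign}(w)E/(2d)$ lies in $\mathcal A$ and satisfies $U\succeq I/T$. Optimality of $X$ gives
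$$\Psi_\tau(U)-\Psi_\tau(X)+\langle\nabla Q_\tau(X),U-X\rangle\ge0 .$$
Now use convexity of $Q_\tau$, the inequalities $\Psi_\tau\le\Psi_0$ and $Q_\tau\le\sum_{s\le\tau}\hat f_s$, and Lemma 7:
$$\frac{|w|}{2d}\le\Psi_\tau(U)+Q_\tau(U^\circ)-\min G_\tau\le\Psi_0(U)+\sum_{s\le\tau}\hat f_s(U^\circ)-\min G_\tau\le K_\tau .$$
Thus $|w|\le W$ in round $\tau+1$. ∎

A *sweep* at level $L$ runs one block for each $E\in\mathcal E$. Under the hypotheses of Lemma 10, a completed sweep loses at least $\tilde d/(180\beta)$.

The *toll* consists of the descent followed by sweeps at the levels $2^jn^{11}$, for $j=0,\dots,\lfloor\log_2n\rfloor$. A block leaves $A\le L+0.01$, and $A$ does not increase outside its own blocks. So the starting condition $A\le0.6L$ holds after the level doubles. It also holds at the top level after an attack is interrupted by discounting. Lemmas 8 and 10 give the following.

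**Corollary 11.** *Suppose the epoch's loss stays below $n$. After each round of the toll, this loss is at least $-1/n$, and at least $1/7$ if the epoch is cold. If the toll is completed, then $\beta>0$ and the loss is at least*
$$\Lambda:=\frac{(\lambda d+\tilde d/\beta)\log n}{500}.$$

## Appendix B. Main proofs

### B.1 Proof of Theorem 3

Let $n=\lfloor T^{1/16}\rfloor$ and $J=\lfloor\log_5n\rfloor$. We have $d\tilde d\le T^{3/64}$. So for large $T_0(\kappa)$, condition (1) holds, $\log T\le17\log n$, and $d\tilde d\log^2T\le n/8$. Set
$$\varepsilon=\frac1{17000\kappa},\qquad\mu=\frac{\varepsilon}{2\cdot10^5},\qquad M=\begin{cases}\lfloor\mu\tilde d\log n\rfloor&\text{in (a)},\\ \lfloor\mu\tilde d\rfloor&\text{in (b)}.\end{cases}$$

In (a), $M\ge1$ for large $T_0$. If $M=0$ in (b), then $\tilde d<1/\mu=O(\kappa)$. The claim then follows from the minimax portfolio regret $\frac{d-1}2\log T+O_d(1)$ of Ordentlich and Cover (1998). That lower bound also applies to quantum states, by using diagonal returns.

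So assume $M\ge1$. It suffices to force regret $\rho=M\ell J/2$. Note that $\rho\le n/8$. Suppose for contradiction that the regret always stays below $\rho$.

**The adversary.** Make one list of $\ell J$ attacks. For each spare coordinate, it contains attacks with parameters $M$ and $F_j=5^jn^5$, in the order $j=0,\dots,J-1$.

In each epoch, run the toll and then take attacks from the list, never reusing one. After an interruption by discounting, run a sweep at the top level. When the learner restarts, begin a new toll.

**One epoch.** Consider an epoch whose loss has stayed below $n$ and whose toll is complete. Then $\Lambda<n$ and $C\le8500\kappa\Lambda$, so $\varepsilon C\le\Lambda/2$. By AM–GM, every attack satisfies
$$\Delta+M\le\varepsilon C'+p,\qquad p:=\frac{200M}{\varepsilon\beta}.$$
In both cases $p\le\Lambda/2$, and in (b) also $p\le\tilde d/(1000\beta)$. The values $\Delta$ therefore sum to at most $(1+\ell J)\Lambda/2\le n^2$, and Lemma 10 applies.

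We now account for the attacks using Lemma 9.

- A paid attack loses at least $M$.
- Any other attack loses at least $M-\varepsilon C'-p$.
- Half of the toll covers all the terms $\varepsilon C'$.
- The other half covers $p$ for the most recent attack.
- Earlier unpaid attacks occur only in (b). Each is followed by a completed sweep, which covers its $p$.

Combining this with Corollary 11, after every round
$$\text{loss of the epoch}\ \ge\ M\cdot(\text{number of attacks begun in it})-1/n.\tag{9}$$
In a cold epoch the loss is also at least $1/7$.

**All epochs.** At most $n$ epochs are not cold. By induction, the finished epochs have total loss at least $-1$. So the current epoch has loss below $\rho+1\le n$, as assumed above. There are at most $7(\rho+1)\le n$ cold epochs, and hence at most $2n$ epochs. The construction uses at most
$$2n(n^3+1300n^{14})+11\ell\sum_{j<J}F_j<T$$
rounds. It therefore completes a rally or exhausts its list.

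Suppose the rally of the attack with scale $F_j$ on coordinate $i$ is completed. Before this attack, asset $i$ was halved at most $2n^4+4\sum_{j'<j}F_{j'}\le F_j$ times. The attack halves it at most $4F_j$ more times and doubles it $6F_j$ times. No other round decreases it. Thus $e_ie_i^*$ has total loss at most $-F_j\log2$. By (9), the regret is at least $F_j\log2-2\ge\rho$.

If instead the list is exhausted, (9) gives regret at least $M\ell J-2\ge\rho$. Both cases are contradictions. ∎

### B.2 Proof of Theorem 5

We use the following bound from the proof of ZAK's main theorems (Appendix D of the arXiv version). Suppose that
$$\eta\le\min\{1/(4B),\ \beta/4,\ 1/63\},\qquad\beta\le\sqrt2-1,\qquad T\ge\max\{2d,1/\beta\}.$$
Then the regret of BISONS in one epoch, against any $U\succeq I/T$, is at most
$$\frac{11\tilde d\log T}\beta+2Bd\log T+\frac{d\log T}\eta-\Big(\frac{5B}{12\beta}-dB\Big)\mathbb 1\{\text{the epoch ends in a reset}\}.$$
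For BISONS($\sigma$), this is at most
$$H\sigma-H\sigma^2\,\mathbb 1\{\text{reset}\},\qquad H:=\tfrac{3696}5d\tilde d\log^2T.\tag{10}$$
Replacing an arbitrary $U$ by $(1-d/T)U+I/T$ increases its total loss by at most $2d$.

Take $n=\lfloor T^{\delta/16}\rfloor$, $J=\lfloor\log_5n\rfloor$ and $\kappa=5$. For large $T_0$, both (1) and ZAK's conditions hold, and $2d\le H\sigma<n/2$. Padding with identity returns shows that every initial segment of an epoch has regret at most $2H\sigma$, against all comparators.

In *each* epoch, run the toll and then the whole list from B.1, now with $M=\lceil3H\sigma/(\ell J)\rceil$. We have $\lambda=4B$ and $H\sigma=14Bd\log T$. Hence, with universal implied constants,
$$\Lambda=\Omega(\delta H\sigma),\qquad C=O(H\sigma),\qquad M=O\Big(\frac{H\sigma}{\delta d\log T}\Big),\qquad\frac1\beta=O(\sigma d\log T).$$
It follows that $\Delta=O\big(H\sigma\sqrt{\sigma/\delta}\big)$. This is at most $\Lambda-1$ when $c'$ is small and $T_0$ is large. By Lemma 9 and Corollary 11, the epoch's loss is at least $1/7$ after each of its rounds.

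The attacks cannot all be paid, since that would give loss at least $3H\sigma$. No rally can be completed, since that would give regret at least $n^5\log2$ within the epoch. So each epoch ends within $n^{15}$ rounds. The regret against $U^*$ is at least $T/(7n^{15})\ge T^{1-\delta}$. ∎

### B.3 Proof of Theorem 6

**(a)** Take $n$ as in B.1. Let $\rho_0=T^{2^{-k-5}}\ge2$ and $\rho_{j+1}=\rho_j^2$, so that $\rho_k=T^{1/32}\le n$. Suppose the regret stays below $\rho_0$. In epoch $j=0,\dots,k$, run the toll and then one attack on a fixed spare coordinate, with $M=\lceil\rho_j\rceil$ and $F=5^jn^5$.

We show by induction that epoch $j$ starts with cumulative loss at least $\rho_0-\rho_j$ and ends in a restart. The starting bound is clear for $j=0$. It implies that the epoch's own loss stays below $\rho_j$.

If the toll is completed, then $\Lambda<\rho_j$. Hence $1/\beta\le500\rho_j/\log n$ and $C\le8500\kappa\rho_j$. For large $T_0(\kappa)$ this gives $\Delta\le\rho_j^2/2$. The attack cannot be paid, because $M\ge\rho_j$. Its rally cannot be completed either, since as in B.1 the regret would be at least $F\log2-\rho_j^2>\rho_0$.

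So the learner restarts during the toll or the attack. The epoch loses at least $-\rho_j^2/2$, which leaves cumulative loss at least $\rho_0-\rho_{j+1}$. This completes the induction. We have forced $k+1$ restarts in fewer than $T$ rounds, a contradiction.

**(b)** In epoch $j=0,\dots,k-1$, run BISONS($\sigma_j$) with $\sigma_j=T^{2^{j-k}}$ until its first reset. Since $1\le\sigma_j\le\sqrt T$, ZAK's conditions hold. As $\sigma_{j+1}=\sigma_j^2$, the bounds (10) telescope. Against any $U\succeq I/T$, the regret is at most $H\sigma_0$ if the game ends in one of these epochs. It is at most $H(\sigma_0-T)$ after all $k$ are completed.

In the final epoch use $\beta=0$ and $\Psi_\tau=\lambda\phi$, and never restart. If all earlier plays in this epoch satisfy $X_s\succeq I/(2d)$, then each surrogate varies by at most $2d$ on $\mathcal A$. So the next play satisfies $\lambda(\phi(X)-\phi(I/d))\le2dT$. For large enough $\lambda$ this forces $X\succeq I/(2d)$ as well.

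The final epoch therefore has regret at most $T\log(2d)\le HT$. The total regret is at most $H\sigma_0+2d$. ∎

## Appendix C. Proof of Proposition 2

Both algorithms start every epoch at $I/d$, so Condition 3 holds.

**BISONS.** Take $\lambda=1/\eta$. Condition 1 holds because $P_\tau\succeq P_{\tau-1}$. Also $c_0\le\lambda d\log T$. If $B=0$, all other costs vanish, so assume $B>0$.

Put $Y=(I-X_\tau^{1/2}P_{\tau-1}X_\tau^{1/2})_+$, which satisfies $0\preceq Y\prec I$. Diagonalizing $X_\tau^{1/2}P_{\tau-1}X_\tau^{1/2}$ shows that $\det(I-Y)=\det P_{\tau-1}/\det P_\tau$. Optimality of $X_\tau$ gives
$$c_\tau\le\sup_{X\succ0}\big\{B\langle P_\tau-P_{\tau-1},X\rangle-\lambda D_\phi(X,X_\tau)\big\}=-\lambda\log\det(I-\eta BY)\le-B\log\det(I-Y).$$
The supremum is attained at $X_\tau^{1/2}(I-\eta BY)^{-1}X_\tau^{1/2}$. The last step uses $\eta B\le1$ and concavity of the logarithm.

Let $z=\operatorname{Tr}(P_\tau)/d^2$. Telescoping and AM–GM give
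$$\sum_{s=1}^\tau c_s\le B\log\det(P_\tau/d)\le Bd\log z.$$

It remains to bound $z$ without using any reset rule. We have
$$G_\tau(I/d)=\min G_0-Bd(z-1)+\sum_{s\le\tau}\hat f_s(I/d).$$
For returns of condition number at most $T$, each surrogate varies by at most $T^2$ on $\mathcal A$. Comparing with the lower bound on $\min G_\tau$ in Lemma 7 gives $Bd(z-1-\log z)\le T^3$. Thus $z\le\max\{6,2T^3/(Bd)\}$, and so $Bd\log z\le4Bd\log T+1$. The total cost is at most $5(\lambda d+\tilde d)\log T$.

**BARRONS.** This algorithm (Luo et al., 2018, Algorithm 1) is mirror descent on $\{x\in\mathcal A:x_i\ge1/(dT)\}$ with the regularizers
$$\psi_\tau(x)=\varphi_\tau(x)+\frac\beta2\sum_{s\le\tau}\langle\nabla f_s(x_s),x\rangle^2,\qquad\varphi_\tau(x)=\frac{\beta d}2\|x\|_2^2-\sum_i\frac{\log x_i}{\eta_{\tau,i}}.$$
Here $0<\beta\le1/2$. The rates $\eta_{\tau,i}\in[\eta,e\eta]$ are nondecreasing in $\tau$, and $\eta_{0,i}=\eta$.

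On this domain define $G_0=D_{\psi_0}(\cdot,x_1)$ and
$$G_\tau(x)=G_{\tau-1}(x_\tau)+f_\tau(x_\tau)+\langle\nabla f_\tau(x_\tau),x-x_\tau\rangle+D_{\psi_\tau}(x,x_\tau).$$
Set these functions to $+\infty$ elsewhere. The mirror descent iterate $x_{\tau+1}$ minimizes $G_\tau$. Monotonicity of the rates and optimality of $x_\tau$ give
$$G_{\tau-1}(x_\tau)\le G_\tau-\hat f_\tau\le G_{\tau-1}(x_\tau)+D_{\psi_{\tau-1}}(\cdot,x_\tau)\le G_{\tau-1}$$
on the domain. Hence $c_\tau=0$ for $\tau\ge1$, and $\Psi_\tau:=G_\tau-\sum_{s\le\tau}\hat f_s$ is nonincreasing in $\tau$.

On the domain, $\Psi_\tau$ differs from $\varphi_\tau$ by an affine function. So Condition 1 holds with $\lambda=1/(e\eta)$. Finally, $c_0\le e\lambda d\log T+d\le5(\lambda d+\tilde d)\log T$. ∎
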